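# Sharp Sample Size Formulas for Small Local Average Treatment Effects When Noncompliers' Outcomes Are Arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power calculations for a local average treatment effect (LATE) depend on the outcomes of always-takers and never-takers, either directly or through the standardization of the effect. This study determines the sample size needed when those outcomes are arbitrary. Units are independent and assigned by a fair coin. The compliance rate is at least a fixed $\pi\in(0,1)$, and the LATE is at least $\theta$ complier standard deviations in size. For level $\alpha\le0.2$ and power at least $0.75$, the minimax sample size for testing that treatment leaves the compliers' outcome distribution unchanged is, as $\theta\to0$,
$$(1+o(1))\,\frac{16M^2(1-\pi)(1-\rho_+^2)}{\pi^2\theta^4}.$$
Here $M$ is the usual normal multiplier, and $\rho<1$ is a lower bound on the normalized covariance of the compliers' potential outcomes. One exact randomization test attains this constant without knowing $\pi$, $\theta$, $\rho$, or the outcome's location or scale. No sequential assignment rule improves it. When individual effects have a bounded coefficient of variation, the order becomes $\theta^{-2}$ and a variational formula gives the sharp constant. For a constant effect, it is at most three times that of the inverse-square rule. Given a bound on the compliers' variance, the constant for testing a zero LATE at level $0.05$ and power $0.8$ is found to within $0.02\%$.

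## 1. Introduction

Researchers who expect noncompliance commonly compute a sample size as though everyone will comply, and then divide it by the squared compliance rate (Duflo et al., 2007). With compliance rate $\pi$ and an effect of $\theta$ complier standard deviations, this inverse-square rule gives
$$N_0=\frac{4M^2}{\pi^2\theta^2},\tag{1}$$
where $M\approx2.80$ for a two-sided 5% test with 80% power.

Bansak (2020) shows how badly the rule can fail. The power of the Wald test of the LATE depends on nine distribution parameters, six of which describe noncompliers. In one of his simulations, changing only the noncompliers' means and variances lowers the power from $0.87$ to $0.19$. He removes these parameters from the power formula by standardizing the LATE by the within-arm standard deviation of the whole population. That standard deviation, however, includes the noncompliers. A researcher who can say how large an effect would matter for compliers must still predict the outcomes of everyone else.

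This study asks how many subjects are needed if no such prediction is made and any valid test may be used. The main results are asymptotic in $\theta\to0$, with $\pi\in(0,1)$ fixed, level $\alpha\le0.2$, and power $1-\beta\ge0.75$.

First, when individual effects are unrestricted, testing for no distributional effect on compliers requires asymptotically $4(1-\pi)/\theta^2$ times $N_0$ subjects. A lower bound $\rho\ge0$ on the normalized covariance of the potential outcomes multiplies this number by $1-\rho^2$. A single explicit test is optimal for all $\pi$ and $\rho$ at once (Proposition 2).

Second, when the standard deviation of individual effects is at most a fixed multiple of their mean, the inverse-square rule needs only a constant correction, which is characterized exactly. For a constant effect the correction is at most $3$, and it tends to $3$ as compliance falls to zero (Proposition 3).

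Third, given a known bound on the compliers' variance, the weaker hypothesis that only the LATE is zero can be tested. At the 5% level with 80% power, this takes about $3.15$ times as many subjects as in the first result (Proposition 4).

Section 2 gives the setting and reviews earlier work. Section 3 presents the tests and their sample sizes, beginning with a power bound that holds at every sample size. Section 4 relaxes the null hypothesis. Section 5 collects the formulas, and Section 6 concludes. Proofs are in Appendix A.

## 2. Power in the Presence of Noncompliance

### 2.1 Setting and Assumptions

A population $P$ is a distribution of $(Y(0),Y(1),D(0),D(1))\in\mathbb R^2\times\{0,1\}^2$. For each of $N$ units, we observe the assignment $Z_i$, the uptake $D_i=D_i(Z_i)$, and the outcome $Y_i=Y_i(D_i)$. This notation incorporates the stability and exclusion assumptions of Angrist et al. (1996).

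**Assumption 1 (Sampling and Assignment).** *Units are independent draws from $P$. The signs $S_i=2Z_i-1$ are independent fair coin flips, independent of the units.*

**Assumption 2 (Monotonicity).** *$D(1)\ge D(0)$.*

**Assumption 3 (Error Tolerances).** *$0<\alpha\le0.2$ and $0<\beta\le0.25$.*

Compliers are the units with $D(1)>D(0)$, and $\pi_P$ is their share. Among compliers, let $F_0$ and $F_1$ be the distribution functions of $Y(0)$ and $Y(1)$, and let $\bar F=(F_0+F_1)/2$. With all moments taken among compliers, define
$$\Delta=Y(1)-Y(0),\qquad \tau=E\Delta,\qquad \sigma^2=\tfrac12\{\operatorname{Var}Y(0)+\operatorname{Var}Y(1)\}.$$
Thus $\tau$ is the LATE. Nothing is assumed about the outcomes of always-takers and never-takers, or about their relative shares. Their outcomes need not have a mean.

Let $c^*=\Phi^{-1}(1-\alpha/2)$ and $\Pi(\mu)=\Phi(\mu-c^*)+\Phi(-\mu-c^*)$. The multiplier $M>0$ solves $\Pi(M)=1-\beta$.

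### 2.2 What Existing Methods Provide

Jo (2002) and Bansak (2020) document how power depends on the principal strata. Bansak's conservative sample size is
$$\frac{4M^2\left(1+\frac\kappa2\sqrt{1-\pi^2}\right)^2}{\pi^2\kappa^2},\qquad \kappa=\frac{|\tau|}{\sqrt{E[\operatorname{Var}(Y\mid Z)]}}.$$
If the compliers are held fixed and the noncompliers' variance grows, then $\kappa\to0$ and this number diverges.

Randomization tests control the level without outcome models (Imbens and Rosenbaum, 2005; Aronow et al., 2024). Rubin (1998) uses uptake data to construct more powerful test statistics. Imbens and Rubin (1997) identify $F_0$ and $F_1$, and Abadie (2002) tests their equality with a Kolmogorov–Smirnov statistic. Tian et al. (2026) use cross-world correlation restrictions for partial identification. These studies do not determine the best power that can be guaranteed over all noncomplier distributions.

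The approach taken here follows the worst-case efficiency calculations of Hodges and Lehmann (1956) and Huber (1964). The exponent four is also suggested by robust statistics, where perturbing a fraction $\eta$ of a finite-variance distribution can move its mean by order $\sqrt\eta$ (see Lugosi and Mendelson, 2021). The contribution of this study is the sharp constants and the exact tests that attain them.

## 3. A Power Analysis That Refers Only to Compliers

### 3.1 Defining the Required Sample Size

**Definition 1.** *Fix $\pi\in(0,1)$ and $\theta>0$. Among populations with $\pi_P\ge\pi$, $\sigma<\infty$, $\tau\ne0$ and $|\tau|\ge\theta\sigma$, let*

- *$\mathcal A(\theta,\rho)$, for $-1\le\rho<1$, contain those whose compliers satisfy $\operatorname{Cov}(Y(0),Y(1))\ge\rho\sigma^2$;*
- *$\mathcal B(\theta,h)$, for $h\ge0$, contain those whose compliers satisfy $\operatorname{Var}\Delta\le h^2\tau^2$.*

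Taking $\rho=-1$ leaves individual effects unrestricted, while $h=0$ makes them constant among compliers. Write $\rho_+=\max(\rho,0)$ and $\lambda=(1-\rho_+^2)^{1/2}$.

**Definition 2.** *A test is valid if it rejects with probability at most $\alpha$ in every population with $F_0=F_1$. For a class $\mathcal C$, let $N^*(\mathcal C)$ be the smallest $N$ at which some valid test has power at least $1-\beta$ throughout $\mathcal C$.*

### 3.2 A Finite-Sample Bound on Power

Consider the Kolmogorov–Smirnov-type statistic
$$T_0=\sup_y\Big|\sum_{i=1}^NS_i\big(1-2\cdot\mathbf 1\{Y_i\le y\}\big)\Big|.$$
Let $c_N$ be the $1-\alpha$ quantile of $\max_{0\le k\le N}|W_N-2W_k|$, where $W$ is a simple symmetric random walk.

**Proposition 1.** *Given Assumptions 1–2, the test that rejects when $T_0>c_N$ is valid. For every $N$, its power is at least $P(2B-N>c_N)$, where $B$ is binomial with parameters $N$ and $(1+\pi w)/2$, and*
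$$w=\frac{\lambda\theta^2}{4\lambda^2+(1+\rho_+)\theta^2}\ \text{ on }\mathcal A(\theta,\rho),\qquad w=\frac{\theta}{2\sqrt{(1+h^2)(4+\theta^2)}}\ \text{ on }\mathcal B(\theta,h).$$

### 3.3 Constructing the Optimal Test

The optimal test first uses uptake data to locate the compliers. Set aside $n=\lfloor\sqrt N\rfloor$ pilot units, and put $\eta=N^{-1/8}/4$ and $L=\log N$. For $j=0,1$, compute
$$\hat F_j(y)=\frac{\sum_{i\le n}S_i\mathbf 1\{D_i=j,\ Y_i\le y\}}{\sum_{i\le n}S_i\mathbf 1\{D_i=j\}}.$$
Make each $\hat F_j$ a distribution function by taking its running maximum and clipping to $[0,1]$. If the denominator vanishes, use a point mass at zero.

*Trimming* a distribution will mean removing mass $\eta$ from each tail and renormalizing. Let $\tilde F$ be the trimmed version of $(\hat F_0+\hat F_1)/2$, with mean $\tilde m$ and standard deviation $\tilde s$.

Let $\psi$ be the odd function with
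$$\psi(x)=2x-x^2\quad(0\le x\le1),\qquad \psi(x)=\psi(1/x)\quad(x\ge1),$$
and define
$$T=\sup_{s\ge L\tilde s,\ s>0}\ \Big|\sum_{i>n}S_i\,\psi\Big(\frac{Y_i-\tilde m}{s}\Big)\Big|.$$
The *scan test* rejects when $T$ exceeds the $1-\alpha$ quantile of its randomization distribution. That distribution is obtained by redrawing the signs $S_i$, $i>n$, with the pilot data and all outcomes held fixed.

### 3.4 Solving for the Sample Size

A *sequential design* replaces the fair coin with any rule that assigns each of the $N$ units using the earlier units' data and external randomization.

**Proposition 2 (Main Result).** *Given Assumptions 1–3, fix $\pi\in(0,1)$ and $\rho\in[-1,1)$. As $\theta\to0$,*
$$N^*(\mathcal A(\theta,\rho))\sim\frac{16M^2(1-\pi)(1-\rho_+^2)}{\pi^2\theta^4}.\tag{2}$$
*The scan test is valid for every $N$. For every $\varepsilon>0$ and all sufficiently small $\theta$, its power is at least $1-\beta$ throughout $\mathcal A(\theta,\rho)$ whenever $N$ is at least $1+\varepsilon$ times the right side of (2). The lower bound in (2) also holds for all sequential designs.*

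In the hardest populations, a fraction of order $\theta^2$ of the compliers have effects of order $\sigma/\theta$. The noncompliers' outcomes lie exactly where those effects would otherwise be visible.

Because $\sigma/\theta$ is unknown, the test must search over scales, and a search ordinarily raises the critical value. Here it has no asymptotic cost. The function $t\mapsto\psi(e^t)$ is positive definite, so the entire search is bounded by one Hilbert space norm. At the levels in Assumption 3, the tail probability of that norm is asymptotically no larger than that of a single two-sided normal statistic.

### 3.5 Lowering the Sample Size by Limiting Heterogeneity

Let $\mathcal Q_h$ be the set of laws of $(X,H)\in\mathbb R^2$ with $EX^2\le1$, $EH=1$ and $EH^2\le1+h^2$. Define
$$\frac1{K(\pi,h)}=\sup_{g\in C_c^\infty(\mathbb R)}\ \inf_{\mathcal Q_h}\Big\{2E[Hg'(X)]-\pi E[g(X)^2]-(1-\pi)\|g\|_\infty^2\Big\}.\tag{3}$$

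**Proposition 3.** *Given Assumptions 1–3, fix $\pi\in(0,1)$ and $h\ge0$. As $\theta\to0$,*
$$N^*(\mathcal B(\theta,h))\sim K(\pi,h)\,\frac{4M^2}{\pi^2\theta^2}.$$
*The lower bound also holds for all sequential designs. Moreover,*
$$\max\{1,\ 3(1-\pi)(1+h^2)\}\le K(\pi,h)\le4\{1+(1-\pi)h^2\},\qquad K(\pi,0)\le3-\frac{11\pi}9.$$

For a small constant effect, tripling (1) therefore protects against every distribution of noncomplier outcomes. No smaller factor works at all compliance rates.

## 4. Relaxing the Null Hypothesis

The hypothesis $\tau=0$ is weaker than $F_0=F_1$. Without further restrictions, no test of it has power above its level, because changing $Y(1)$ for arbitrarily few compliers can cancel any LATE (Bahadur and Savage, 1956). A bound on the compliers' variance removes this obstacle.

Fix a known $\sigma_0>0$. Consider populations with $\pi_P\ge\pi$, $\sigma\le\sigma_0$, and $\operatorname{Cov}(Y(0),Y(1))\ge\rho\sigma^2$ among compliers. Let $N^\dagger$ be the smallest $N$ at which some test has level $\alpha$ over all such populations with $\tau=0$, and power $1-\beta$ over all those with $|\tau|\ge\theta\sigma_0$.

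Write $z_a=\Phi^{-1}(1-a)$. Let $M_1=z_\alpha+z_\beta$, and let $M_2$ solve $\Phi(z_\beta-M_2)+\Phi(z_\beta-2M_2)=\alpha$.

**Proposition 4.** *Given Assumptions 1–3, fix $\pi\in(0,1)$ and $\rho\in[-1,1)$. As $\theta\to0$,*
$$M_1^2-o(1)\ \le\ \frac{N^\dagger\,\pi^2\theta^4}{64(1-\pi)(1-\rho_+^2)}\ \le\ M_2^2+o(1).$$

The two constants are not equal. At $\alpha=0.05$ and $\beta=0.2$, however, $M_1^2$ and $M_2^2$ differ by less than $0.02\%$.

## 5. Overview and an Illustration

Table 1 gives the leading-order sample sizes at $\alpha=0.05$ and $\beta=0.2$, for which $N_0\approx31.4/(\pi^2\theta^2)$.

**Table 1. Required sample sizes as $\theta\to0$, with arbitrary noncomplier outcomes**

| Null | Restriction on compliers | Sample size |
|---|---|---|
| $F_0=F_1$ | Constant effect | At most $(3-11\pi/9)N_0$ |
| $F_0=F_1$ | Heterogeneity bound $h$ | At most $4\{1+(1-\pi)h^2\}N_0$ |
| $F_0=F_1$ | Covariance bound $\rho$ | About $126(1-\pi)(1-\rho_+^2)/(\pi^2\theta^4)$ |
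| $\tau=0$ | Covariance bound $\rho$, known $\sigma_0$ | About $396(1-\pi)(1-\rho_+^2)/(\pi^2\theta^4)$ |

For the National JTPA Study, Bansak (2020) reports a compliance rate of $0.63$ and an effect size of $0.11$. For illustration, take $\theta=0.11$ as well. The inverse-square rule then calls for about 6,500 subjects. With a constant effect and arbitrary noncompliers, the leading-order requirement lies between about 7,300 and 14,600. With unrestricted effects, it is about 800,000.

The last figure does not contradict Bansak's calculation, which uses knowledge of the whole population's variance. It shows how much that knowledge is worth when effects may be concentrated in a few people.

## 6. Conclusion

Power for the LATE can be guaranteed with no assumption on noncompliers' outcomes. The cost depends on how much individual effects vary among compliers. It is a constant multiple of the inverse-square rule when that variation is proportional to the LATE, and a multiple of order $\theta^{-2}$ when it is unrestricted.

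The sharp constants concern small effects at a fixed compliance rate, while Proposition 1 gives a conservative bound at any sample size. The lower bounds use both always-takers and never-takers. When noncompliance is known to be one-sided, the sample sizes remain sufficient but need not be necessary.

---

## Appendix A: Proofs

Let $m$ be the mean of $\bar F$ and $\bar\sigma^2=\sigma^2+\tau^2/4$ its variance. A noncomplier's outcome does not depend on assignment. Hence the law of $Y$ is $\pi_P\bar F$ plus a measure of mass $1-\pi_P$, and for bounded $g$,
$$E[Sg(Y)]=\frac{\pi_P}2\int g\,d(F_1-F_0).\tag{A.1}$$
If $F_0=F_1$, then $S$ and $Y$ are independent. This proves the validity of every randomization test below, since the pilot is independent of the remaining units.

Uniform limits are proved along arbitrary sequences of populations, passing to subsequences when needed. The constant $C$ depends only on fixed parameters. Lemmas are proved after the proposition in which they first appear.

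### Proof of Proposition 1

Put $\Gamma(c)=\int|y-c|\,|F_0(y)-F_1(y)|\,dy$.

**Lemma 1.** *If $\sigma<\infty$, then $\Gamma(m)\le\bar\sigma(E\Delta^2)^{1/2}$. If also $\operatorname{Cov}(Y(0),Y(1))\ge\rho\sigma^2$, then for every $c$,*
$$\Gamma(c)\le\lambda\sigma^2+\frac{(1+\rho_+)\tau^2}{4\lambda}+\frac{(c-m)^2}\lambda.$$

Let $w_P=\|F_0-F_1\|_\infty$. We have $\tau=\int(F_0-F_1)\,dy$, and $1\le(1-|y-m|/s)_++|y-m|/s$ for every $s>0$. Therefore $|\tau|\le sw_P+\Gamma(m)/s$. Optimizing over $s$ gives $w_P\ge\tau^2/\{4\Gamma(m)\}$, so Lemma 1 yields $w_P\ge w$ in both classes.

For each $y$, the summands in $T_0$ are independent signs with mean $\pi_P\{F_0(y)-F_1(y)\}$, by (A.1). Choosing $y$ to approach the supremum $w_P$ proves the power bound. Under the null, sorting the units by outcome leaves their signs independent and fair. Thus $T_0$ is stochastically at most $\max_k|W_N-2W_k|$, and the test is valid. $\square$

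*Proof of Lemma 1.* Write $y_j=Y(j)-c$. The difference $|F_0(y)-F_1(y)|$ is at most the probability that $y$ lies between the two potential outcomes. Hence
$$\Gamma(c)\le E\Big|\int_{y_0}^{y_1}|y|\,dy\Big|=\tfrac12E\big|\,y_1|y_1|-y_0|y_0|\,\big|.$$
By convexity, the absolute value of the integral is at most $|\Delta|(|y_0|+|y_1|)/2$. Cauchy–Schwarz with $c=m$ gives the first claim.

For the second claim, we use
$$\lambda\big|\,y_1|y_1|-y_0|y_0|\,\big|\le y_0^2+y_1^2-2\rho_+y_0y_1.$$
This is immediate if $y_0y_1\le0$. Otherwise it is the arithmetic–geometric mean inequality for $(1+\rho_+)(y_1-y_0)^2$ and $(1-\rho_+)(y_1+y_0)^2$. The right side has expectation at most
$$2\lambda^2\sigma^2+(1+\rho_+)\tau^2/2+2(1-\rho_+)(c-m)^2.$$
Divide by $2\lambda$. $\square$

### Proof of Proposition 2

Sufficiency uses three lemmas. Let $\hat\pi=2n^{-1}\sum_{i\le n}S_iD_i$. Let $\tilde\tau$ be the trimmed mean of $\hat F_1$ minus that of $\hat F_0$.

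**Lemma 2.** *With probability tending to one, uniformly over populations with $\pi_P\ge\pi$ and $\sigma<\infty$,*
$$|\hat\pi-\pi_P|\le\eta,\qquad\|\tilde F-\bar F\|_\infty\le2\eta,\qquad\tilde s^2\le\frac{\bar\sigma^2}{1-2\eta},$$
$$|\tilde m-m|\le C\sqrt\eta\,\bar\sigma,\qquad|\tilde\tau-\tau|\le C\sqrt\eta\,\sigma.$$

**Lemma 3.** *For independent fair signs $S_i$ and every $c>1.24$,*
$$\limsup_{k\to\infty}\ \sup_{x_1,\dots,x_k\in\mathbb R}P\Big(\sup_{s>0}\Big|\sum_{i=1}^kS_i\psi(x_i/s)\Big|>c\sqrt k\Big)\le2\Phi(-c).$$

**Lemma 4.** *Given Assumption 3, fix $b>0$ and $\mu>M$. Let $U_N$ be a sum of $(1+o(1))N$ independent, identically distributed, uniformly bounded variables, each with variance at most $b+o(1)$. Suppose that $|EU_N|\ge(\mu-o(1))\sqrt{Nb}$ and $\hat c_N\le(c^*+o_p(1))\sqrt{Nb}$. Then $\liminf P(|U_N|>\hat c_N)>1-\beta$.*

**Sufficiency.** Let $\theta\to0$, with $N$ at least $1+\varepsilon$ times the right side of (2). Condition on any pilot data satisfying the inequalities in Lemma 2, and put $x_i=Y_i-\tilde m$.

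*The critical value.* Call unit $i>n$ inner if $|x_i|\le\sqrt L\,\tilde s$, and outer otherwise. By Chebyshev's inequality for $\tilde F$ and Lemma 2, a unit is outer with probability at most $1-\pi+1/L+4\eta$. With probability tending to one, there are therefore at most $(1-\pi+o(1))N$ outer units.

For an inner unit and $s\ge L\tilde s$, we have $|x_i|/s\le L^{-1/2}$ and $\psi(x_i/s)=2x_i/s-x_i|x_i|/s^2$. With redrawn signs, the absolute contribution of the inner units at any such scale is at most
$$\frac{2\,|\sum_{\rm inner}S_ix_i|}{L\tilde s}+\frac{\big|\sum_{\rm inner}S_ix_i|x_i|\big|}{(L\tilde s)^2}.$$
Its expectation is at most $\sqrt N(2L^{-1/2}+L^{-1})=o(\sqrt N)$. If $\tilde s=0$, the inner contribution is zero.

Apply Lemma 3 to the outer units, padding with zeros if necessary. Since $c^*>1.28$, the critical value of the scan test is at most
$$(c^*+o_p(1))\sqrt{N(1-\pi)}.$$
The same decomposition shows that $E\psi(x_i/s)^2\le1-\pi+o(1)$, uniformly over the scales scanned.

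*The signal.* The function $\psi$ is continuously differentiable and satisfies $|\psi'(x)-2|\le2|x|$. Equality holds on $[-1,1]$, and for $x\ge1$ we have $2-\psi'(x)=2+2(x-1)/x^3\le2x$. Integrating (A.1) by parts gives, for every $s>0$,
$$\Big|E[S_i\psi(x_i/s)]-\frac{\pi_P\tau}s\Big|\le\frac{\pi_P\Gamma(\tilde m)}{s^2}.\tag{A.2}$$
By Lemmas 1 and 2,
$$\Gamma(\tilde m)\le(\lambda+C\eta)\sigma^2+C\tau^2.\tag{A.3}$$
At the scale $s=\max\{L\tilde s,\ 2\Gamma(\tilde m)/|\tau|\}$, it follows that
$$|E[S_i\psi(x_i/s)]|\ge\frac{\pi|\tau|}{2s}\ge\pi\min\Big\{\frac{\theta}{CL},\ \frac{\theta^2}{4\lambda+o(1)}\Big\}.$$
Because $\theta\ge N^{-1/4}/C$, we have $\sqrt N\theta/L\to\infty$. Also,
$$\frac{\sqrt N\,\pi\theta^2}{4\lambda}\ge M\sqrt{(1+\varepsilon)(1-\pi)}.$$
Lemma 4 now applies with $b=1-\pi$ to the sum at this one scale, whose absolute value is at most $T$.

**Necessity.** Given a law for the compliers' pair $(Y(0),Y(1))$ and a probability measure $G$ on $\mathbb R$, put
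$$p=\pi\bar F+(1-\pi)G,\qquad u=\frac\pi2\,\frac{d(F_1-F_0)}{dp}.$$

**Lemma 5.** *There are populations $P_+$, $P_-$ and $P_0$, each with compliance rate $\pi$, with the following properties. The compliers' pair has the given law in $P_+$ and has its coordinates exchanged in $P_-$. In $P_0$, treatment has no effect. If $\|u\|_\infty\to0$ and $N\int u^2dp\to\mu^2\in(0,\infty)$ along a sequence, then under any sequential design:*

*(a) a test with level $\alpha$ at $P_0$ has average power at $P_+$ and $P_-$ at most $\Pi(\mu)+o(1)$;*

*(b) a test with level $\alpha$ at $P_-$ has power at $P_+$ at most $\Phi(2\mu-z_\alpha)+o(1)$.*

Choose $r\in(0,1)$ with $\rho'=2r/(1+r^2)>\rho_+$. Let $y_k=r^k$ for $0\le k\le J$, and let $y_{J+1}=0$. For $0\le k\le J$, give each of the pairs
$$(y_{k+1},\,y_k),\qquad(-y_k,\,-y_{k+1})$$
probability $w$ among compliers. Put the remaining probability on $(0,0)$. Telescoping gives $F_1-F_0=w(\delta_1-\delta_{-1})$ as measures, so $\tau=2w$.

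With $a=\sum_k(y_k^2+y_{k+1}^2)$ and $a'=2\sum_ky_ky_{k+1}$,
$$\sigma^2=wa-w^2,\qquad\operatorname{Cov}(Y(0),Y(1))=wa'+w^2.$$
As $J\to\infty$, we have $a\to(1-\rho'^2)^{-1/2}$ and $a'/a\to\rho'$. Fix $J$ with $a'/a>\rho_+$, and take $w=a\theta^2/4$. For small $\theta$, this defines a probability law, and both $P_+$ and $P_-$ belong to $\mathcal A(\theta,\rho)$.

Let $G$ be uniform on $\{-1,1\}$. Then $u(\pm1)=\pm\pi w/(1-\pi+\pi w)$ and $u=0$ elsewhere, so
$$\int u^2dp=\frac{\pi^2w^2}{1-\pi+\pi w}.\tag{A.4}$$
For any $0<\mu<M$, Lemma 5(a) rules out the sample size
$$N=\Big\lfloor\frac{16\mu^2(1-\pi)}{a^2\pi^2\theta^4}\Big\rfloor$$
when $\theta$ is small. It also rules out every smaller sample size, because a test may ignore units. Finally, let $\mu\uparrow M$, $J\to\infty$ and $\rho'\downarrow\rho_+$. $\square$

*Proof of Lemma 2.* For $j=0,1$,
$$E[S\mathbf 1\{D=j,\ Y\le y\}]=(2j-1)\pi_PF_j(y)/2.$$
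Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the four cells of $(Z,D)$. It gives $|\hat\pi-\pi_P|=O_p(n^{-1/2})$ and $\|\hat F_j-F_j\|_\infty=O_p(n^{-1/2})$, uniformly over $\pi_P\ge\pi$. Running maxima and clipping do not increase the error, and $n^{-1/2}=o(\eta)$.

Now suppose $\|\hat F-F\|_\infty\le\eta$, where $F$ has variance $v^2$ and, after translation, mean zero. Trimming moves $\hat F$ by at most $\eta$ in supremum norm. The quantile functions satisfy $Q(t-\eta)\le\hat Q(t)\le Q(t+\eta)$ for $\eta<t<1-\eta$. Consequently,
$$\int_\eta^{1-\eta}\hat Q^2\le\int_0^1(Q_+^2+Q_-^2)=v^2,\qquad\int_\eta^{1-\eta}\hat Q\le-\int_0^{2\eta}Q\le\sqrt{2\eta}\,v.$$
The lower bound on $\int_\eta^{1-\eta}\hat Q$ is symmetric. Divide by $1-2\eta$ and apply these bounds to $\bar F$, $F_0$ and $F_1$. $\square$

*Proof of Lemma 3.* The function $\psi(e^t)=2e^{-|t|}-e^{-2|t|}$ equals one at zero and has Fourier transform
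$$\frac4{1+\omega^2}-\frac4{4+\omega^2}>0.$$
Thus $\psi(e^t)=E\cos(t\Omega)$ for some random variable $\Omega$. In the Hilbert space of square-integrable $\mathbb R^2$-valued functions of $\Omega$, set $v_0=0$ and
$$v_x=\operatorname{sign}(x)\big(\cos(\Omega\log|x|),\ \sin(\Omega\log|x|)\big).$$
Then $\|v_x\|\le1$ and $\psi(x/s)=\langle v_x,v_s\rangle$. The supremum over $s$ in the lemma is therefore at most $\|\sum_iS_iv_{x_i}\|$.

We next replace the signs by standard normals $\xi_i$, using the Lindeberg method (see Rotar', 1979). Let $A_{ij}=\langle v_{x_i},v_{x_j}\rangle$ and
$$R(e)=\frac1k\sum_iA_{ii}+\frac1k\sum_{i\ne j}A_{ij}e_ie_j.$$
This function is affine in $e_i$, with slope $2k^{-1}\sum_{j\ne i}A_{ij}e_j$. For any mixture of independent signs and normals, that slope has third absolute moment at most $Ck^{-3/2}$. Replacing one coordinate at a time and expanding to second order gives
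$$|Ef(R(S))-Ef(R(\xi))|\le C\|f'''\|_\infty k^{-1/2}.$$
Here $R(S)=\|\sum_iS_iv_{x_i}\|^2/k$. The variable $R(\xi)$ differs from $\|\sum_i\xi_iv_{x_i}\|^2/k$ by a centered variable of variance at most $2/k$.

Székely and Bakirov (2003) prove that a positive semidefinite quadratic form $V$ in centered Gaussian variables with $EV=1$ satisfies
$$P(V>x)\le P(\chi_1^2>x)\qquad\text{for }x>1.5365.$$
(Székely et al., 2007, use this inequality to calibrate distance covariance tests.) By scaling, it also holds when $EV\le1$, and so it applies to $\|\sum_i\xi_iv_{x_i}\|^2/k$. Approximating an indicator by smooth $f$ bounds the limit in the lemma by $2\Phi(-c')$ for every $c'\in(1.24,c)$. Let $c'\uparrow c$. $\square$

*Proof of Lemma 4.* Assumption 3 gives $c^*>1.28$ and $\Pi(c^*+0.6)<0.73$. Hence $M>c^*+0.6$, and so $M(M-c^*)>1$.

Along a subsequence, and after a change of sign, $U_N/\sqrt{Nb}$ either tends to infinity in probability or converges in law to $N(\mu',v^2)$, with $\mu'\ge\mu$ and $0\le v\le1$. In the first case, or if $v=0$, the power tends to one. Otherwise, the limiting acceptance probability is at most
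$$\Phi\Big(\frac{\mu'+c^*}v\Big)-\Phi\Big(\frac{\mu'-c^*}v\Big).$$
Its derivative in $v\in(0,1]$ is nonnegative, because
$$\frac{\mu'+c^*}{\mu'-c^*}\le\exp\Big(\frac{2c^*}{\mu'-c^*}\Big)\le\exp\Big(\frac{2\mu'c^*}{v^2}\Big).$$
The acceptance probability is thus at most $1-\Pi(\mu)<\beta$ in the limit. $\square$

*Proof of Lemma 5.* Note that $|u|\le1$ and $\int u\,dp=0$. Index the three populations by $e\in\{1,-1,0\}$. In $P_0$, give compliers $Y(0)=Y(1)\sim\bar F$. In $P_e$, give always-takers and never-takers equal potential outcomes, with respective outcome measures
$$\tfrac12(1-\pi)(1-eu)\,G\qquad\text{and}\qquad\tfrac12(1-\pi)(1+eu)\,G.$$
These have total mass $1-\pi$.

Given $Z=1$, the outcome measure of units with $D=1$ is
$$\pi\bar F+eu\,p+\tfrac12(1-\pi)(1-eu)G=(1+eu)\{\pi\bar F+\tfrac12(1-\pi)G\}.$$
The cell $Z=D=0$ is symmetric, and the other two cells contain only noncompliers. Thus, given $Z$, the law of $(Y,D)$ under $P_e$ has density $1+eSu(Y)$ relative to its law under $P_0$. For every sequential design, the likelihood ratios are
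$$\Lambda_\pm=\prod_i\{1\pm S_iu(Y_i)\}.$$

Under $P_0$, the outcome $Y_i$ has law $p$ and is independent of $S_i$ and the past. Hence $\sum_iS_iu(Y_i)$ is a martingale with uniformly vanishing increments and predictable variance $N\int u^2dp$. It converges in law to $\mu\xi$, where $\xi$ is standard normal. Also, $\sum_iu(Y_i)^2\to\mu^2$ in probability. It follows that $\Lambda_\pm$ converge jointly in law to $e^{\pm\mu\xi-\mu^2/2}$. Both the likelihood ratios and their limits have mean one, so the likelihood ratios are uniformly integrable.

For (a), the average power is at most
$$c\alpha+E_0\{(\Lambda_++\Lambda_-)/2-c\}_+$$
for every $c>0$. With $c=e^{-\mu^2/2}\cosh(\mu c^*)$, this tends to $\Pi(\mu)$.

For (b), the power is at most $c\alpha+E_0(\Lambda_+-c\Lambda_-)_+$. With $c=e^{2\mu(z_\alpha-\mu)}$, this tends to $\Phi(2\mu-z_\alpha)$. $\square$

### Proof of Proposition 3

Let $I$ denote the right side of (3). For given $g$ and $(X,H)$, write
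$$a=E[Hg'(X)],\qquad b=\pi Eg(X)^2+(1-\pi)\|g\|_\infty^2.$$

**Bounds on $K$.** The supremum in (3) is unchanged if $g$ ranges over bounded functions with bounded, uniformly continuous derivative. Indeed, mollification approximates $g$ and $g'$ uniformly. A smooth cutoff at distance $R$ then changes $a$ by $O(1/R)$ uniformly over $\mathcal Q_h$, and does not increase $b$. If one such $g$ has $a\ge a_0>0$ and $b\le b_0$ throughout $\mathcal Q_h$, rescaling it gives $I\ge a_0^2/b_0$.

Take $g$ odd with $g'(x)=(1-|x|/s)_+$, where $s=2\sqrt{1+h^2}$. Then $a\ge1-E|HX|/s\ge1/2$ and $b\le\pi+(1-\pi)(1+h^2)$. This gives the general upper bound on $K$.

For $h=0$, take $g$ odd with $g'(x)=(1-x^2/3)_+$. Then $a\ge2/3$ and $\|g\|_\infty^2=4/3$. As a function of $v=x^2$, $g(x)^2$ equals $v(1-v/9)^2$ on $[0,3]$ and is constant afterwards. This function is nondecreasing and concave, so $Eg(X)^2\le64/81$. Hence $K(\pi,0)\le16\pi/9+3(1-\pi)$.

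For the lower bounds, first take $X$ standard normal and $H=1$. Then $2a-b\le E[2Xg(X)-g(X)^2]\le1$, so $K\ge1$.

Next let $s^2=3(1+h^2)$. With probability $1/(1+h^2)$, take $X$ uniform on $[-s,s]$ and $H=1+h^2$. Otherwise take $X=H=0$. This law belongs to $\mathcal Q_h$, and $a=\{g(s)-g(-s)\}/(2s)\le\|g\|_\infty/s$. Therefore $2a-b\le1/\{(1-\pi)s^2\}$, which gives the remaining bound.

**Sufficiency.** Fix $I'\in(0,I)$, and choose $g\in C_c^\infty$ with $2a-b\ge I'$ throughout $\mathcal Q_h$. Then $a\ge\sqrt{I'b}$ and $b>0$. Take $N\sim4\mu^2/(I'\pi^2\theta^2)$, where $\mu>M$.

Reject if either of two tests rejects:

- the test of Proposition 1, at level $1/\log N$;
- the randomization test based on $|\sum_{i>n}S_ig((Y_i-\tilde m)/\tilde s)|$, at level $\alpha-1/\log N$, with the statistic set to zero if $\tilde s=0$.

The combined test is valid. By Kolmogorov's maximal inequality, the critical value of the first test is at most $3\sqrt{N\log N}$. Its power therefore tends to one if $\|F_0-F_1\|_\infty\ge N^{-1/4}$. We may thus assume $\|F_0-F_1\|_\infty\to0$, and condition on pilot data satisfying Lemma 2.

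Put $H_N=\Delta/\tau$. By Cauchy–Schwarz, $P(H_N\ne0)\ge1/(1+h^2)$ among compliers. So $\tilde s>0$ eventually, since otherwise both $F_0$ and $F_1$ would put mass $1-o(1)$ at $\tilde m$.

Put $X_N=(Y(0)-\tilde m)/\tilde s$ and $t_N=\tau/\tilde s$. The laws of $X_N$ and $X_N+t_NH_N$ are within Kolmogorov distance $o(1)$ of a common law with mean zero and variance one. Along a subsequence, $(X_N,H_N)$ therefore converges in law to a pair $(X,H)$ with law in $\mathcal Q_h$.

Since $t_NH_N$ is tight and $P(H\ne0)>0$, the sequence $t_N$ is bounded. Any limit point $t$ satisfies $X+tH\overset d=X$, and taking means gives $t=0$. Thus $t_N\to0$, while Lemma 2 gives $|t_N|\ge(1-o(1))\theta$.

By (A.1), Taylor's theorem, and uniform integrability of $H_N$, each summand of the second test has mean $\pi_Pt_N(a+o(1))/2$. Its second moment is at most $b+o(1)$, where $a$ and $b$ are evaluated at the limit law. By the law of large numbers and the central limit theorem for the redrawn signs, the critical value is at most $(c^*+o_p(1))\sqrt{Nb}$. Since $a\ge\sqrt{I'b}$, Lemma 4 applies. Let $I'\uparrow I$ and $\mu\downarrow M$.

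**Necessity.** In (3), write $\|g\|_\infty^2=\sup_G\int g^2dG$, where $G$ ranges over subprobability measures. That set is convex and vaguely compact, and $\mathcal Q_h$ is convex and weakly compact.

We use the following case of Fan's (1953) minimax theorem. If a real function is continuous and convex in one argument on a compact convex set, and concave in the other on a convex set, then the minimum and supremum can be exchanged. Our objective is continuous and affine in the two measures, and concave in $g$. Hence there are a law in $\mathcal Q_h$ and a measure $G$ such that
$$2E[Hg'(X)]-\pi Eg(X)^2-(1-\pi)\int g^2dG\le I\qquad\text{for all }g\in C_c^\infty.$$
Enlarging $G$ to a probability measure preserves this inequality. By cutoffs and dominated convergence, it extends to smooth bounded $g$ with bounded derivative. Rescaling $g$ gives
$$\big(E[Hg'(X)]\big)^2\le I\Big\{\pi Eg(X)^2+(1-\pi)\int g^2dG\Big\}.\tag{A.5}$$

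Let $\zeta$ be an independent centered logistic variable with scale $\varepsilon$. Its variance is below $4\varepsilon^2$, and its density $\ell$ satisfies $|\ell'|\le\ell/\varepsilon$ and $|\ell''|\le\ell/\varepsilon^2$. Define
$$f(y)=E\ell(y-X),\qquad q(y)=E[H\ell'(y-X)],\qquad p_0=\pi f+(1-\pi)\,G*\ell.$$
Apply (A.5) to $x\mapsto Eg(x+\zeta)$ and use Jensen's inequality. This gives $(\int gq)^2\le I\int g^2p_0$ for every $g\in C_c^\infty$, and therefore $\int q^2/p_0\le I$.

Clip $H$ to $[-R,R]$ and add a constant to restore its mean. The resulting $H_R$ is bounded, has variance at most $h^2$, and converges to $H$ in $L^2$. Define $q_R$ from $H_R$ in the same way as $q$. Cauchy–Schwarz gives
$$\int\frac{(q_R-q)^2}{p_0}\le\frac{E(H_R-H)^2}{\pi\varepsilon^2}.$$
Fix $R$ such that $I_R=\int q_R^2/p_0\le I+\varepsilon$. We have $I_R>0$, because $q_R$ is the derivative of a function with integral one.

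Give the compliers
$$Y(0)=X+\zeta,\qquad Y(1)=Y(0)+tH_R,\qquad t=\theta\sqrt{1+4\varepsilon^2}.$$
Apply Lemma 5 with noncomplier law $G*\ell$. For small $\theta$, both $P_+$ and $P_-$ belong to $\mathcal B(\theta,h)$.

The bounds on $\ell'$ and $\ell''$ show that the density of $F_1$ is $f-tq_R+O(t^2)f$, uniformly in $y$, and that $|q_R|\le Cf$. Consequently,
$$\|u\|_\infty=O(t),\qquad\int u^2dp\sim\frac{\pi^2t^2I_R}4.$$
Lemma 5(a) gives
$$N^*(\mathcal B(\theta,h))\ge\frac{(1-o(1))\,4M^2}{\pi^2\theta^2(1+4\varepsilon^2)(I+\varepsilon)}.$$
Let $\varepsilon\downarrow0$. $\square$

### Proof of Proposition 4

By rescaling, assume $\sigma_0=1$.

**Necessity.** Use the populations $P_\pm$ from the proof of Proposition 2 with $\theta/2$ in place of $\theta$, so that $w=a\theta^2/16$. Rescale outcomes so that the two LATEs are $\pm\theta/2$. Then $\sigma\le1$.

Now add $\theta/2$ to every unit's $Y(1)$. The LATEs become $\theta$ and $0$, while the compliers' variances and covariance are unchanged. The data undergo the known invertible map $Y\mapsto Y+\theta D/2$, so Lemma 5(b) still applies. By (A.4), any sufficient sample size satisfies
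$$\frac{2\sqrt N\,\pi a\theta^2}{16\sqrt{1-\pi}}\ge M_1-o(1).$$
Letting $a\to1/\lambda$, as before, proves the lower bound.

**Sufficiency.** Fix $\mu>\mu'>M_2$, and set
$$N\sim\frac{64\mu^2(1-\pi)\lambda^2}{\pi^2\theta^4},\qquad s=\frac{4\lambda}\theta,\qquad U=\frac{\sum_{i>n}S_i\psi((Y_i-\tilde m)/s)}{\sqrt{N(1-\pi)}}.$$
Reject if $|\tilde\tau|>1/2$, or if
$$|U|>\frac{\hat\pi\mu}{2\pi}+\mu'-z_\beta.$$

Condition on pilot data satisfying Lemma 2. For large $N$, the first rule always rejects when $|\tau|>1$, and never rejects when $\tau=0$. It remains to analyze $U$ when $|\tau|\le1$.

Since $|\psi(x)|\le2|x|$, the compliers contribute $O(s^{-2})$ to each summand's second moment. Hence $\operatorname{Var}U\le1+o(1)$, and $U-EU$ has normal, possibly degenerate, limits along subsequences.

Put $r=\pi_P/\pi\ge1$. By (A.2) and (A.3),
$$|EU|\le\frac{r\mu}2+o(1)\ \text{ if }\tau=0,\qquad|EU|\ge\frac{3r\mu}2-o(1)\ \text{ if }\theta\le|\tau|\le1.$$
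For the second bound, the term $C\tau^2/s^2$ is negligible relative to $|\tau|/s$.

The limiting size is therefore at most
$$\Phi(z_\beta-\mu')+\Phi(z_\beta-\mu'-r\mu)<\alpha.$$
The limiting power is at least $\Phi(r\mu-\mu'+z_\beta)>1-\beta$. Both inequalities hold with a margin that is uniform in $r\ge1$. The test thus has the required level and power for all sufficiently small $\theta$. Let $\mu\downarrow M_2$. $\square$
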